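# Movement Penalized Bayesian Optimization with Few Contexts: An Iterated-Logarithm Law for the Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic contextual Bayesian optimization with movement costs, a learner is compared with $\alpha$ times the offline optimum of each episode. Ramesh et al. obtain sublinear regret with $\alpha=O(\log^2 n)$ for $n$ actions. We ask how small $\alpha$ can be if it may depend only on the episode length $H$ and the number of contexts $K$. For every fixed $K\ge2$, the answer is
$$\alpha=H^{1/(\log^*H\pm O(1))},$$
where $\log^*$ is the iterated logarithm. This exceeds every power of $\log H$ and is smaller than every power of $H$. For growing $K$, the optimal exponent forms a staircase: it equals $1/(L+1)$ when $K$ lies well between the $L$-fold and the $(L-1)$-fold logarithm of $H$. The lower bounds hold even for a known cost function, and with two contexts they hold for one fixed bilinear cost with Euclidean movement. The upper bounds hold on every finite metric space, with noisy bandit feedback.

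## 1 Introduction

Contextual Bayesian optimization selects actions in response to side information while learning an unknown cost. Ramesh, Sessa, Krause and Bogunovic [1] added a charge for changing the action, motivated by altitude control of airborne wind turbines. Their algorithm GP-MD has sublinear regret against $O(\log^2n)$ times the offline optimum.

This factor diverges when the action space is refined, which is the route to continuous actions suggested in [1]. It also ignores two features of their setting. Episodes last only $H$ steps, and contexts may be few: their experiments use 40 and 24. The first feature alone gives an easy bound of $O(H)$, which is tight with $H$ contexts. With few contexts, however, the environment must repeat itself. *How much can a learner gain from this repetition, uniformly over all action spaces?*

**Related Work.** With a known cost, an episode is a metrical task system (MTS) [2]. The optimal randomized ratio in terms of $n$ is $\Theta(\log^2n)$ [3, 4, 5].

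Restricted sets of tasks were studied by Burley and Irani [6]. The closest work is by Bubeck and Rabani [7]. They force ratio $\Omega(\log n)$ with two tasks, using sequences of length exponential in $n$, which gives $\Omega(\log\log H)$ in our terms. They also introduce a lifting construction in which words of requests act as new requests, and use it to show that six $\{0,\infty\}$-valued requests force an unbounded ratio. Gan, Sun and Umboh [8] reduce six to four on hierarchically separated trees, and to three on general metrics. These results are stated in terms of the number of states, tasks or tree levels. We know of no earlier tight bound in terms of the sequence length, and of no $o(H)$ upper bound that is uniform over metrics.

Our lower bound borrows from [7] the hypercube instance, the idea of lifting, and the use of geometrically spaced costs. What we add is a lifting that multiplies the sequence length by little more than the target ratio, and an algorithm showing that this price is unavoidable. The algorithm uses standard methods for combining online algorithms [9, 10, 11]. Its learning step follows [1].

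**Contributions.** We prove lower bounds on the approximation factor and match their exponents with a new algorithm, GP-Tour. The best factor independent of $n$ is as follows, where $\log^{(L)}$ is the $L$-fold logarithm.

| Number of contexts | Optimal factor |
|---|---|
| $2\log H+8\le K\le H$ | $\sqrt{HK}$, up to logarithmic factors |
| $2\log^{(L)}H+8\le K=o(\log^{(L-1)}H)$, fixed $L\ge2$ | $H^{1/(L+1)+o(1)}$ |
| fixed $K\ge2$ | $H^{1/(\log^*H\pm O(1))}$ |

We also show that for costs affine in the context, a polygon of contexts permits $\alpha=H^{o(1)}$, whereas a disc forces $\alpha=H^{\Omega(1)}$.

## 2 Problem Statement

We use the model of [1]. Actions form a finite metric space $(\mathcal X,d)$ of diameter $\psi$, and $f:\mathcal X\times\mathcal E\to\mathbb R_+$ is the unknown cost. There are $N$ episodes, whose initial actions $x_{0,m}$ and contexts $e_{1,m},\dots,e_{H,m}$ are fixed in advance. At step $h$ of episode $m$, the learner sees $e_{h,m}$ and plays $x_{h,m}$. It then observes $f(x_{h,m},e_{h,m})$ with independent $\mathcal N(0,\sigma^2)$ noise. Let
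$$\mathrm{cost}_m=\sum_{h=1}^H\big[f(x_{h,m},e_{h,m})+d(x_{h-1,m},x_{h,m})\big],$$
the sum of *service* and *movement* costs, and let $\mathrm{opt}_m$ be its minimum over action sequences. For $\alpha,\beta\ge0$, the approximate regret is
$$R_N^{\alpha,\beta}=\sum_{m=1}^N(\mathrm{cost}_m-\alpha\,\mathrm{opt}_m-\beta).$$

Our main case is $|\mathcal E|\le K$. The convexity of $\mathcal E$ assumed in [1] does not affect the lower bounds, since $f$ extends affinely to a simplex with $K$ vertices.

Throughout, $\log$ has base 2, $\log^{(j)}$ is the $j$-fold iterate of $z\mapsto\max\{1,\log z\}$, and $\log^*z$ is the least $j$ with $\log^{(j)}z\le1$. We put
$$D=\max\{0,\ \log^*H-\log^*K\}.$$

### 2.1 Gaussian Process Model

We assume $\|f\|_k\le B$ in the reproducing kernel Hilbert space of a known kernel $k\le1$, so $f\le B$. Let $\mu_m$ and $\sigma_m$ be the posterior mean and standard deviation given the episodes before $m$, with regularization parameter 1. The maximum information gain [14] is $\gamma_t=\max\frac12\ln\det(I+\mathbf K_t)$, over Gram matrices $\mathbf K_t$ of $t$ points.

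**Lemma 1** ([13]; see [1, Lemma 1]). *Let $\nu=B+\sigma\sqrt{2\gamma_{NH}+2\ln(2/\delta)}$. With probability at least $1-\delta/2$, we have $|\mu_m-f|\le\nu\sigma_m$ everywhere, for all $m\le N$.*

We write $\mathrm{lcb}_m=\mu_m-\nu\sigma_m$.

### 2.2 Relation to Metrical Task Systems (MTS)

For a known cost $g:\mathcal X\times[K]\to\mathbb R_+$, let $\mathrm{opt}(x,u)$ be the least cost of serving the context word $u$ from $x$. A randomized online algorithm started at $x_0$ has *ratio* $c$ if its expected cost is at most $c\cdot\mathrm{opt}(x_0,u)$ for all $u\in[K]^H$. Let $\rho(H,K)$ be the supremum of the best ratio over all finite metric spaces, costs $g$ and starting points.

## 3 The Hard Instances and the GP-Tour Algorithm

**Hard instances.** Revealing a random $r$-bit string one bit at a time forces ratio $r/2$, but uses $2r$ contexts. To use fewer, we replace each context by a repeated code word over a smaller alphabet. We also attach a label to each action, and the code word is cheap only at the right label. Labels are placed so close together that the offline solution can change its label for every code word.

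The number of repetitions decides the exponent. We keep each instance hard even when ignoring a context carries only a small penalty. A code word then needs to be repeated only until this penalty is reached, which takes about $r$ repetitions at every stage. Each stage thus takes the logarithm of the number of contexts and multiplies the length by about $r$.

**Blocks and types.** The algorithm reverses this process. Fix positive integers $b_1,\dots,b_{L+1}$ with product at least $H$, and pad the episode to that length with a null context of cost zero. A *0-block* is one context, and a *$j$-block* is a concatenation of $b_j$ blocks of level $j-1$. Fix also positive integers $q_1,\dots,q_L$, and let $\lambda_j=b_j^{1/q_j}$.

The *type* of a 0-block is its context. The type $\tau(u)$ of a $j$-block $u$, for $1\le j\le L$, is the histogram of the types of its sub-blocks, with each count rounded up to $\{0,\lambda_j,\lambda_j^2,\dots,\lambda_j^{q_j}\}$. Rounding increases a count by a factor of at most $\lambda_j$. There are at most $M_j$ types at level $j$, where
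$$M_0=K+1,\qquad M_j=(q_j+1)^{M_{j-1}}.$$
Define
$$U_0(x,e)=\min_y\{d(x,y)+g(y,e)\},\qquad U_j(x,\tau)=\min_y\Big\{d(x,y)+\sum_{\tau'}\tau(\tau')\,U_{j-1}(y,\tau')\Big\},\tag{1}$$
and let $y_j(x,\tau)$ be a minimizer.

**Tours.** The routine $\mathrm{Tour}_j(x)$ serves one $j$-block online, starting and ending at $x$.

- $\mathrm{Tour}_0(x)$ serves the context $e$ at $y_0(x,e)$ and returns.
- $\mathrm{Tour}_j(x)$ has one *candidate* for each type $\tau$ of level $j$. The candidate moves to $y=y_j(x,\tau)$ and runs $\mathrm{Tour}_{j-1}(y)$ on each sub-block. The candidates are simulated in parallel and combined by Lemma 4 (Appendix B).

Consecutive moves between two services are shortcut, which only lowers the cost.

**Learning.** To allow continuous contexts too, suppose we know a map $c:\mathcal E\to[K]$ such that, for some $\kappa\ge1$ and $\varepsilon\ge0$,
$$f(x,e')\le\kappa f(x,e)+\varepsilon\quad\text{whenever }c(e)=c(e').\tag{2}$$
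If $|\mathcal E|\le K$, this holds with $\kappa=1$ and $\varepsilon=0$.

> **Algorithm 1: GP-Tour.** For $m=1,\dots,N$:
> 1. Let $g_m(x,i)$ be $\sup_{e:\,c(e)=i}\mathrm{lcb}_m(x,e)$, clipped to $[0,B]$.
> 2. Compute (1) for $g=g_m$.
> 3. Serve $c(e_{1,m}),\dots,c(e_{H,m})$ by running $\mathrm{Tour}_L(x_{0,m})$ on each $L$-block.
> 4. Update the posterior.

### 3.1 Theoretical Guarantees

Our main result is the following lower bound.

**Theorem 1.** *Let $K\ge2$, let $H$ exceed an absolute constant, and let $\underline\rho$ be one of the following:*

1. *$\frac1{50}\sqrt{HK/\log H}$, if $2\log H+8\le K\le H$;*
2. *$H^{1/(L+1)}/(8(L+1)\log^2H)$, if $L\ge1$, $K\ge2\log^{(L)}H+8$, and $H$ is large in terms of $L$;*
3. *$H^{1/(D+16)}$.*

*There are an instance with at most $K$ contexts, $\psi\le1$, $B=1$ and a rank-one kernel, and a distribution over context sequences, such that $\mathrm{opt}_m\le1$ always and every learner satisfies*
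$$\mathbb E\,R_N^{\alpha,\beta}\ \ge\ N(\underline\rho-\alpha-\beta).$$
*This holds even if the learner knows $f$. In particular, $\rho(H,K)\ge\underline\rho$.*

The next two theorems show that these exponents are attained.

**Theorem 2.** *Let $K\ge2$ and let $H$ exceed an absolute constant.*

1. *$\rho(H,K)=O(\sqrt{HK\log\log H})$.*
2. *If $L\ge2$ is fixed and $K=o(\log^{(L-1)}H)$, then $\rho(H,K)\le H^{1/(L+1)+o(1)}$.*
3. *If $D\ge7$, then $\rho(H,K)\le H^{1/(D-6)}$.*

Parts 2 and 3 are achieved by Step 3 of Algorithm 1. Part 1 uses the variant in Appendix B.3.

**Theorem 3.** *Assume (2), and let the routine in Step 3 have ratio $\bar\rho$. Put $\alpha=2\kappa\bar\rho$ and $\beta=2\bar\rho H\varepsilon$. With probability at least $1-\delta$, GP-Tour satisfies*
$$R_N^{\alpha,\beta}\le2\nu H\sqrt{3N\gamma_N}+H(B+\psi)\ln(2/\delta).$$

Together these theorems give the table in Section 1. With finitely many contexts, Theorem 3 has $\beta=0$, and neither $\alpha$ nor the form of the regret bound involves $n$. The hard instances have exponentially many actions in terms of the factor they force, so they are consistent with the $O(\log^2n)$ guarantee of [1].

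The proofs are in Appendices A–C. The main step for Theorem 2 is that the losses from different levels *add*. Returning to a base point before each of $b_j$ sub-blocks costs $O(b_j)$ times the optimum. These trips are charged as plain distances, so they are not multiplied by the block sizes of lower levels. Hence $L$ levels give a ratio of about $H^{1/(L+1)}$, as long as the number of types stays small. That number is a tower of height $L$, which explains the iterated logarithms.

## 4 Examples

We illustrate the results on convex context spaces, with costs affine in the context.

**Proposition 1.** *The following hold for large $H$.*

1. *(Segment.) Let $\mathcal E=[0,1]$ and $f(x,e)=(1-e)x_1+ex_2$. For some $p$, there is a finite set $\mathcal X\subset[0,1]^p$ of Euclidean diameter at most 1 on which sublinear regret, with Euclidean movement costs, requires $\alpha+\beta\ge\frac12H^{1/(\log^*H+15)}$.*
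2. *(Polytope.) If $\mathcal E$ is a fixed polytope, $f$ is affine in $e$, and $B\le H$, then the bound of Theorem 3 is attained with $\alpha=H^{(1+o(1))/\log^*H}$ and $\beta=1$.*
3. *(Disc.) If $\mathcal E$ is the unit disc, there is an instance with $f$ affine in $e$, $B=1$, $\psi\le1$ and a rank-one kernel on which sublinear regret requires $\alpha+\beta\ge\lfloor H^{1/4}\rfloor/8$.*

The proof is in Appendix D. Parts 2 and 3 both apply to kernels with $\gamma_t=O(\log t)$. Thus the information gain, which controls the regret, does not determine the approximation factor.

## 5 Conclusions

We determined how far the approximation factor of [1] can be reduced when it may not depend on the number of actions. For a fixed number of contexts it is $H^{1/(\log^*H\pm O(1))}$, and for more contexts its exponent climbs through the values $\dots,\frac14,\frac13,\frac12$ and then rises to 1.

These are asymptotic, worst-case statements. In particular, part 3 of Theorem 2 applies only far beyond practical horizons. We leave open the exponent inside the transition windows $K=\Theta(\log^{(L)}H)$, and the joint dependence on $n$, $H$ and $K$.

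# Supplementary Material

## A Proof of Theorem 1

### A.1 Hard Instances

Fix a positive integer $r$. An *$(H,K,P,C)$-instance* consists of a finite metric space, a start $x_0$, a cost $f$, and a random context word, with these properties:

- **(a)** There are at most $K$ contexts, the diameter is at most $C$, $0\le f\le P$, and $f(x_0,a_0)=0$ for some context $a_0$.
- **(b)** The word always has length at most $H$, and can be served from $x_0$ at cost at most $C$.
- **(c)** Every online algorithm has expected cost at least $r/2$.

The instance is *exact* if (b) can be achieved with zero service cost.

**Lemma 2.** *Suppose an $(H',K,P,C)$-instance exists with $H'\le H$ and $P\le1\le C$. Then the conclusion of Theorem 1 holds for every $\underline\rho\le r/(4C)$.*

*Proof.* Pad the word to length $H$ with copies of $a_0$. The offline solution can return to $x_0$ for the padding, so it pays at most $2C$. Divide $f$ and $d$ by $2C$. Now $f$, $\psi$ and the optimum are at most 1, and every online algorithm pays at least $r/(4C)$ in expectation. The kernel $k(z,z')=f(z)f(z')$ has rank one and gives $\|f\|_k=1$.

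Start every episode at $x_0$ and draw the words independently. Given the past episodes, the learner is a randomized online algorithm for the current one, with the noise counted as internal randomness. Hence $\mathbb E[\mathrm{cost}_m\mid\text{past}]\ge r/(4C)$. Summing over $m$ proves the claim. ∎

Episode costs here lie in $[0,2H]$. So if $\alpha+\beta<\underline\rho$, Azuma's inequality shows that the regret is linear with probability tending to one. By averaging, the same holds for some fixed context sequence for each $N$. High-probability guarantees are therefore excluded too.

**The base instance** (cf. [7, Lemma 14]). Take $\{0,1\}^r$ with all distances equal to 1, and $x_0=0$. The contexts are the pairs $(i,b)\in[r]\times\{0,1\}$, with $f(x,(i,b))=\mathbf 1[x_i\ne b]$. The word is $(1,z_1)\cdots(r,z_r)$ for a uniformly random $z\in\{0,1\}^r$.

Moving to $z$ serves the word at cost at most 1. Before step $i$, an online algorithm disagrees with $z_i$ with probability $1/2$, and then pays at least 1 whether or not it moves. This is an exact $(r,2r,1,1)$-instance.

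### A.2 Reducing the Number of Contexts

A *code* for $\mathcal E$ over an alphabet $\mathcal E'$, with length $\ell$ and leak $\eta$, consists of words $w_e$ over $\mathcal E'$ of length at most $\ell$, one for each $e\in\mathcal E$, and a function $\phi:\mathcal E\times\mathcal E'\to[0,1]$. Extending $\phi$ additively to words, we require
$$\phi(a,w_e)\ge1\ \ (a\ne e),\qquad\phi(e,w_e)\le\eta,\qquad\phi(a_0,c_0)=0\ \text{ for some }c_0\in\mathcal E'.$$

**Lemma 3.** *Take an exact $(H,K,P,C)$-instance for which $Q=HP$ is an integer, and such a code for its contexts. Then there is an*
$$(HQ\ell,\ |\mathcal E'|,\ 1/H,\ C+1+Q\eta)\text{-instance}$$
*with the same $r$. It is exact if $\eta=0$.*

*Proof.* The new actions are the pairs $(x,a)$ with $f(x,a)=0$, and we call $a$ the *label*. The start is $(x_0,a_0)$. Put
$$d'((x,a),(x',a'))=d(x,x')+\frac{\mathbf 1[a\ne a']}H,\qquad f'((x,a),c)=\frac{\phi(a,c)}H.$$
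Replace each context $e_t$ of the old word by $Q$ copies of $w_{e_t}$. Property (a) and the length bound are immediate.

For (b), let $(x_t)$ serve the old word with zero service cost and movement at most $C$. Stay at $(x_t,e_t)$ during the copies of $w_{e_t}$. Label changes cost at most $H\cdot(1/H)=1$. Service costs at most $H\cdot Q\cdot\eta/H=Q\eta$.

For (c), let $\mathcal A'$ be an online algorithm for the new instance. We build an online algorithm $\mathcal A$ for the old one. On receiving $e_t$, it feeds the $Q$ copies of $w_{e_t}$ to $\mathcal A'$. There are two cases.

- $\mathcal A'$ plays some action $(x,e_t)$ during these copies. Then $\mathcal A$ moves to the first such $x$ and pays no service cost.
- $\mathcal A'$ plays no such action. Then $\mathcal A$ stays where it is and pays at most $P$. Within each copy, $\mathcal A'$ either changes its label or keeps one label $a\ne e_t$. So it pays at least $1/H$ per copy in label movement and service, and at least $Q/H=P$ in total.

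The positions that $\mathcal A$ moves to form a subsequence of the first coordinates visited by $\mathcal A'$. The movement of $\mathcal A$ is thus at most the first-coordinate movement of $\mathcal A'$. Its service cost is covered by the remaining costs of $\mathcal A'$. Hence $\mathcal A'$ pays at least as much as $\mathcal A$, which proves (c). ∎

**The binary code.** Identify the contexts with distinct strings in $\{0,1\}^\ell$. Let $\mathcal E'=[\ell]\times\{0,1\}$ and
$$w_e=(1,e_1)\cdots(\ell,e_\ell),\qquad\phi(a,(i,b))=\mathbf 1[a_i\ne b].$$
This code has leak zero. Apply it repeatedly to the base instance. After $j$ applications we have an exact $(H_j,2\ell_j,P_j,j+1)$-instance, where
$$\ell_0=r,\quad\ell_j=1+\lceil\log\ell_{j-1}\rceil,\qquad Q_j=H_jP_j=r\ell_1\cdots\ell_j,\qquad H_j=Q_0Q_1\cdots Q_j.$$
Indeed, Lemma 3 gives $H_j=H_{j-1}Q_{j-1}\ell_j$ and $P_j=1/H_{j-1}$.

Since $t+4\le4\max\{t,2\}$, induction gives $\ell_j\le\log^{(j)}r+4$. For large $r$ and $L\le\log^*r$, it follows that
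$$\ell_1\cdots\ell_L\le(\log r+4)(\log^{(2)}r+4)^{\log^*r}\le\log^2r.$$
For such $r$ and $L$ we therefore have
$$2\ell_L\le2\log^{(L)}r+8,\qquad Q_L\le r\log^2r,\qquad H_L\le(r\log^2r)^{L+1}.\tag{3}$$
At $L=\log^*r$, at most ten contexts remain.

**The two-letter code.** Number these remaining contexts by elements of $[10]$, with $a_0=1$. Let $A=2Q_L$. Let $w_e$ consist of $A^{10-e}$ zeros followed by $A^{e-1}$ ones, and put
$$\phi(a,0)=A^{a-11}\,\mathbf 1[a\ge2],\qquad\phi(a,1)=A^{-a}.$$
If $a>e$, the zeros contribute $A^{a-e-1}\ge1$ to $\phi(a,w_e)$. If $a<e$, the ones contribute $A^{e-a-1}\ge1$. Also $\phi(e,w_e)\le2/A=1/Q_L$ and $\phi(1,0)=0$. The length is at most $2A^9=2^{10}Q_L^9$.

By Lemma 3 and (3), there is an instance with two contexts, $P\le1$, and
$$\text{length}\le2^{10}(r\log^2r)^{\log^*r+11},\qquad C=\log^*r+3.\tag{4}$$

### A.3 Choosing the Parameters

**Part 2.** Take $r=\lfloor H^{1/(L+1)}/\log^2H\rfloor$. For large $H$ we have $L\le\log^*r$. By (3), the instance after $L$ binary steps has length at most $H$, at most $K$ contexts, and $C=L+1$. Apply Lemma 2.

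**Part 3.** Take $r=\lfloor H^{1/(D+15)}\rfloor$. Since $D\le\log^*H$, for large $H$ and uniformly in $K$,
$$2^{10}(r\log^2r)^{D+14}\le r^{D+15}\le H,\qquad\frac r{4(D+6)}\ge H^{1/(D+16)}.$$
By Lemma 2, it suffices to find an instance with length at most $H$, at most $K$ contexts, and $C\le D+6$.

If $K<16$, then $\log^*r\le\log^*H\le D+3$, so the instance (4) qualifies.

If $K\ge16$, use (3) with $L=\min\{D+2,\log^*r\}$. The length and $C$ are within the bounds. If $L=\log^*r$, there are at most ten contexts. Otherwise $L=D+2$. The definition of $D$ gives $\log^*(\log^{(D+1)}H)<\log^*K$, so $\log^{(D+1)}H<K$. There are then at most $2\log K+8\le K$ contexts.

**Part 1.** Here one label serves many hidden bits. Put
$$s=\lfloor K/4\rfloor,\qquad J=\max\big\{1,\big\lfloor\sqrt{H/(s\log H)}\big\rfloor\big\},\qquad\ell=\lceil\log J\rceil,$$
and identify the elements of $[J]$ with distinct $\ell$-bit strings. Actions are pairs $(x,a)\in\{0,1\}^{J\times s}\times[J]$, at distance $\mathbf 1[x\ne x']+\mathbf 1[a\ne a']/J$. There are two kinds of contexts:

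- *address* contexts $(i,b)\in[\ell]\times\{0,1\}$, with cost $\mathbf 1[a_i\ne b]/J$;
- *data* contexts $\langle i,b\rangle\in[s]\times\{0,1\}$, with cost $\mathbf 1[x_{a,i}\ne b]/J$.

Their number is $2\ell+2s\le\log H+2+K/2\le K$. Any start has a data context of cost zero.

Draw $z\in\{0,1\}^{J\times s}$ uniformly. For each $(j,i)\in[J]\times[s]$ in lexicographic order, issue a *phase* of $J$ copies of
$$(1,j_1)\cdots(\ell,j_\ell)\,\langle i,z_{j,i}\rangle.$$
The total length is $sJ^2(\ell+1)$. This equals $s\le H$ if $J=1$, and is otherwise at most $H$ because $\ell+1\le\log H$. Playing $(z,j)$ in phase $(j,i)$ costs at most 2 in total.

An online algorithm enters phase $(j,i)$ with $x_{j,i}\ne z_{j,i}$ with probability $1/2$. If it then changes $x$ during the phase, it pays 1. If not, it pays at least $1/J$ in every copy: it changes its label, or keeps a label $a\ne j$ and pays for an address context, or keeps the label $j$ and pays for the data context.

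This is an $(H,K,1,2)$-instance with $r=sJ\ge\frac12\sqrt{Hs/\log H}$. Since $s\ge K/8$, Lemma 2 completes the proof. ∎

## B Proof of Theorem 2

### B.1 Combining Online Algorithms

The following is a form of the results in [9, 10]. We include its short proof.

**Lemma 4.** *Given $M$ possibly randomized online algorithms starting at $x$, there is a randomized online algorithm starting at $x$ with the following property. On every word, its expected cost, including a final return to $x$, is at most $8(1+\ln M)$ times the smallest of their expected costs.*

*Proof.* Condition on the randomness of the given algorithms, and let $c_i(t)$ be the cost of algorithm $i$ through step $t$. Let $\theta_t$ be the least element of $\{0\}\cup2^{\mathbb Z}$ that is at least $\min_ic_i(t)$. Call $i$ *eligible* if $c_i(t)\le\theta_t$. Fix a uniformly random order, and always copy the first eligible algorithm.

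During a period with $\theta_t=\theta$, the eligible set only shrinks. Rank the algorithms by how long they stay eligible in this period, longest first. The algorithm of rank $j$ can be copied only if it precedes ranks $1,\dots,j-1$ in the random order, which has probability $1/j$. So at most $1+\ln M$ algorithms are copied in expectation.

Each is copied on a single interval. Joining it from $x$, following it and returning to $x$ costs at most $2\theta$. The values of $\theta$ that occur sum to at most four times the final $\min_ic_i$. To finish, use $\mathbb E\min_ic_i\le\min_i\mathbb Ec_i$. ∎

### B.2 Bounding the Cost of Tours

Define
$$G_0=2,\quad G_j=8(1+\ln M_j)G_{j-1},\qquad A_0=1,\quad A_j=\lambda_j(A_{j-1}+b_j).$$

**Lemma 5.** *On a $j$-block $u$, the expected cost of $\mathrm{Tour}_j(x)$ is at most $G_jU_j(x,\tau(u))$.*

*Proof.* The case $j=0$ is immediate. For $j\ge1$, let $u_1,\dots,u_{b_j}$ be the sub-blocks and let $y=y_j(x,\tau(u))$. By induction, the candidate for the true type has expected cost at most
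$$d(x,y)+G_{j-1}\sum_iU_{j-1}(y,\tau(u_i))\le G_{j-1}U_j(x,\tau(u)),$$
because counts are rounded up. Apply Lemma 4. ∎

**Lemma 6.** *For $0\le j\le L$, every $j$-block $u$ and every $x$, we have $U_j(x,\tau(u))\le A_j\,\mathrm{opt}(x,u)$. For every concatenation $v=u_1\cdots u_b$ of $j$-blocks,*
$$\sum_{i=1}^bU_j(x,\tau(u_i))\le(A_j+b)\,\mathrm{opt}(x,v).\tag{5}$$

*Proof.* The first claim is an equality for $j=0$. Assume it at level $j$. Take an optimal trajectory for $v$ from $x$. Let $x_i$ be its position just before $u_i$, and let $C_i$ be its cost on $u_i$. By (1), $U_j$ is 1-Lipschitz in its first argument. Therefore
$$U_j(x,\tau(u_i))\le d(x,x_i)+A_j\,\mathrm{opt}(x_i,u_i)\le\mathrm{opt}(x,v)+A_jC_i.$$
Summing over $i$ gives (5).

If $v$ is a $(j+1)$-block, choose $y=x$ in (1). Then
$$U_{j+1}(x,\tau(v))\le\lambda_{j+1}\sum_iU_j(x,\tau(u_i))\le A_{j+1}\,\mathrm{opt}(x,v),$$
which is the first claim at level $j+1$. ∎

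Padding with null contexts leaves the optimum unchanged. So Lemma 5 and (5) give
$$\rho(H,K)\le G_L(A_L+b_{L+1})=G_L\Big(\prod_{i=1}^L\lambda_i+\sum_{j=1}^{L+1}b_j\prod_{i=j}^L\lambda_i\Big).\tag{6}$$
With $L=0$, this is the easy bound $\rho(H,K)\le2(H+1)$.

### B.3 Choosing the Parameters

**Part 2.** Let every $b_j$ equal $b=\lceil H^{1/(L+1)}\rceil$, and let every $q_j$ equal a constant $q$. The bracket in (6) is at most $(L+2)b^{1+L/q}$.

From $M_0=o(\log^{(L-1)}H)$, induction gives $M_j=(\log^{(L-1-j)}H)^{o(1)}$ for $1\le j\le L-1$. Thus $\ln M_L=M_{L-1}\ln(q+1)=H^{o(1)}$, and so $G_L=H^{o(1)}$. It follows that
$$\limsup_{H\to\infty}\frac{\log\rho(H,K)}{\log H}\le\frac{1+L/q}{L+1}.$$
Let $q\to\infty$.

**Part 3.** Put
$$L=D-4,\qquad r=\lceil H^{1/(L-1)}\rceil,\qquad q_j=2^j,\qquad b_j=\big\lceil r^{1-2^{1-j}}\big\rceil\le r.$$
Then $b_1\cdots b_{L+1}\ge r^{L-1}\ge H$ and $\prod_{i=j}^L\lambda_i\le r^{2^{1-j}}$. Each of the $L+2$ terms in the bracket of (6) is therefore at most $2r$.

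Next we count types. Since $M_{j-1}\ge j+1\ge\log(2^j+1)$, we have $M_j\le2^{M_{j-1}^2}$. Hence $Y_j=3M_j^2$ satisfies $Y_j\le2^{Y_{j-1}}$. Also $Y_0=3(K+1)^2\le2^{2^{2^K}}$. Consequently
$$\log^*Y_L\le L+3+\log^*K=\log^*H-1,$$
so $M_L<H$. Now (6) gives
$$\rho(H,K)\le4(L+2)(8+8\ln H)^Lr\le H^{1/(D-5)}\,2^{O(\log^*H\cdot\log\log H)}.$$
For large $H$ this is at most $H^{1/(D-6)}$, because $\frac1{D-6}-\frac1{D-5}\ge(\log^*H)^{-2}$.

**Part 1.** We use a theorem of Blum and Burch [11] (see [12, Section 2.1]). For $M\ge2$ deterministic online MTS algorithms with a common start, in a space of diameter $\Delta$, there is a randomized online algorithm whose expected cost is at most twice the least of their costs plus $O(\Delta\ln M)$.

If $K\log\log H>H$, the bound $2(H+1)$ suffices. Otherwise take $L=1$ and
$$b_1=\big\lceil\sqrt{HK\log\log H}\big\rceil,\qquad b_2=\lceil H/b_1\rceil,\qquad q_1=\lceil\log b_1\rceil.$$
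Then $\lambda_1\le2$ and $\ln M_1=O(K\log\log H)$. So both $A_1$ and $b_2\ln M_1$ are $O(b_1)$.

For a guess $\theta\ge0$, define an algorithm $\mathcal A_\theta$ as follows. Restrict the space, and the minima in (1), to the ball of radius $\theta$ about $x_0$. On each 1-block, combine the candidates of $\mathrm{Tour}_1(x_0)$, which are deterministic, by the Blum–Burch theorem. Then return to $x_0$.

On a block $u$, the candidate for the true type costs at most $2U_1(x_0,\tau(u))$. If the whole word has optimum at most $\theta$, an optimal trajectory stays in the ball. By (5), applied in the ball, $\mathcal A_\theta$ then has expected cost
$$O\big((A_1+b_2)\theta+b_2\theta\ln M_1\big)=O(b_1\theta).$$
Padding with null contexts shows that the same bound holds on any prefix whose optimum is at most $\theta$.

At each step, copy $\mathcal A_\theta$, simulated from the beginning, for the least $\theta\in\{0\}\cup2^{\mathbb Z}$ that bounds the optimum of the current prefix. Routing each switch through $x_0$ at most doubles the cost charged to each guess. The guesses used sum to at most four times the final optimum, so the ratio is $O(b_1)$. ∎

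## C Proof of Theorem 3

Let $Z_m$ be the learner's cost in episode $m$ with $g_m(x,c(e))$ in place of $f(x,e)$, and let $\widetilde{\mathrm{opt}}_m$ be the corresponding optimum. Then $0\le Z_m\le W:=H(B+\psi)$. The function $g_m$ is determined by earlier episodes, so
$$\bar Z_m:=\mathbb E[Z_m\mid\text{past}]\le\bar\rho\,\widetilde{\mathrm{opt}}_m.$$

Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\sum_{i\le m}(Z_i-2\bar Z_i)/W\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_mZ_m\le2\bar\rho\sum_m\widetilde{\mathrm{opt}}_m+W\ln(2/\delta).$$

On the event of Lemma 1, condition (2) gives
$$f(x,e)-2\nu\sigma_m(x,e)\le g_m(x,c(e))\le\kappa f(x,e)+\varepsilon.$$
In particular, $\widetilde{\mathrm{opt}}_m\le\kappa\,\mathrm{opt}_m+H\varepsilon$. On both events,
$$R_N^{\alpha,\beta}\le2\nu\sum_{m,h}\sigma_m(x_{h,m},e_{h,m})+W\ln(2/\delta).$$

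Let $z_m$ be a point queried in episode $m$ with the largest value of $\sigma_m$. Let $s_m$ be the posterior standard deviation at $z_m$ given only $z_1,\dots,z_{m-1}$. Removing data increases the variance, so $\sigma_m(z_m)\le s_m\le1$. By the Schur complement formula, $\frac12\sum_m\ln(1+s_m^2)\le\gamma_N$. Hence $\sum_ms_m^2\le2\gamma_N/\ln2\le3\gamma_N$. Cauchy–Schwarz now bounds the double sum by $H\sqrt{3N\gamma_N}$. ∎

## D Proof of Proposition 1

**Segment.** Use the instance (4) from part 3 of Theorem 1 with $K=2$, so that $D+16=\log^*H+15$. Write $L=\log^*r$. Before rescaling, its actions are tuples $z=(z_0,\dots,z_{L+1})$, with
$$d(z,z')=\sum_j\epsilon_j\mathbf 1[z_j\ne z_j'],\qquad\epsilon_0=1,\quad\epsilon_j=1/H_{j-1}.$$
Here $\epsilon_{j+1}\le\epsilon_j/4$ and $f\le\epsilon_{L+1}$. Map $z$ to the concatenated vector
$$\big(f(z,0),\ f(z,1),\ \epsilon_0\mathbf e_{z_0},\ \dots,\ \epsilon_{L+1}\mathbf e_{z_{L+1}}\big),$$
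where the $\mathbf e$'s are standard basis vectors. For $e\in\{0,1\}$, the cost becomes $(1-e)x_1+ex_2$.

Suppose $z$ and $z'$ first differ at index $j$, and let $d_2$ be the Euclidean distance between their images. Then
$$d\le\tfrac43\epsilon_j\le\sqrt2\,\epsilon_j\le d_2\le\sqrt{2\epsilon_{L+1}^2+2d^2}\le2d.$$
So online costs do not decrease, and the optimum and the diameter at most double. Pad as in Lemma 2 and divide all coordinates by $4C$. This gives the claim.

**Polytope.** Let $v_1,\dots,v_p$ be the vertices, and fix convex weights $w(e)$ representing each $e\in\mathcal E$. Then $f(x,e)=\sum_iw_i(e)f(x,v_i)$, with $0\le f(x,v_i)\le B$.

Put $s=\log^*H$ and $\kappa=H^{1/s^2}$. Partition $[0,1]$ into $[0,H^{-4}]$ and the intervals $(\kappa^{-j-1},\kappa^{-j}]$ for $0\le j<4s^2$. Let $c(e)$ list the intervals containing $w_1(e),\dots,w_p(e)$. Then (2) holds with $K=(4s^2+1)^p$ and $\varepsilon=pBH^{-4}$.

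Since $\log^*K=o(s)$, part 3 of Theorem 2 gives $\bar\rho=H^{(1+o(1))/s}$. Theorem 3 then applies with $\alpha=2\kappa\bar\rho=H^{(1+o(1))/s}$, and $2\bar\rho H\varepsilon\le1$ for large $H$.

**Disc.** Take the base instance with $r=\lfloor H^{1/4}\rfloor$, and assign equally spaced unit vectors $v_a$ to its $2r$ contexts. Let $\phi(a,c)=(1-\langle v_a,c\rangle)/2$. This is affine in $c$ and lies in $[0,1]$ on the disc. Let $w_e$ consist of $r^2$ copies of $v_e$.

We have $\phi(e,v_e)=0$, and $\phi(a,v_e)\ge\sin^2(\pi/(2r))\ge r^{-2}$ for $a\ne e$. So this is a code of length $r^2$ and leak zero. Lemma 3 gives an instance of length $r^4\le H$ with $C=2$, whose cost is affine in the context. Lemma 2 gives the bound $r/8$. ∎
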